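# A short proof of the validity of two-step projection inference in high-dimensional multi-task regression

Claude

*Autonomous unpublished manuscript*

**Public summary**

- The main theorem on the two-step projection estimator is derived from a projection inequality and Gaussian concentration.
- The proof needs no restricted eigenvalue or cone invertibility bound, and no error bound for lasso coefficients.
- The conclusions hold for all rows at once and allow $o(n)$ important predictors.

**Abstract:** Ma, Li and Xu constructed confidence intervals for high-dimensional multi-task regression by a two-step projection. Their proof imports the essential properties of the projection residuals from an earlier analysis, which uses separate arguments for two sparsity regimes. We give a short, self-contained proof that treats both regimes together. The residual is a projection onto a polyhedron, and Gaussian concentration places its population counterpart close to that polyhedron. A supplementary argument covers the unweighted lasso with unstandardized covariates. We also weaken the sparsity assumptions, improve the probability bound, and correct an exponent in the published statement.

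**Keywords:** confidence interval; two-step projection; hybrid orthogonalization; lasso; Gaussian concentration

## 1 Introduction

When several responses are regressed on many predictors, penalized estimators are biased, and confidence intervals require a correction. Zhang and Zhang [1] developed such a correction for one response, and Chevalier et al. [2] extended it to several. These methods typically allow $o(\sqrt n/\log p)$ active predictors, where $n$ is the sample size and $p$ is the number of predictors. Ma, Li and Xu [3] admitted many more by first projecting out a screened set of important predictors.

The main result of Ref. [3], its Theorem 1, identifies the variance of the resulting estimator and shows that its bias is negligible. Both claims rest on properties of a lasso residual quoted from Li et al. [4], the closest earlier analysis. In the arXiv version cited by Ref. [3], one sparsity regime is handled by bounding a sign-restricted cone invertibility factor of the projected design. The other is handled through a partially penalized regression.

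In this paper, we bypass both arguments by studying only the residual, never the lasso coefficients. The underlying ideas are known. The description of a lasso residual as a projection appears in Tibshirani and Taylor [5]. Our Proposition 1 is a variant of the slow-rate prediction bound [6], and van de Geer [7] studied the variance of the debiased lasso under an $\ell_1$ condition of the kind used here. Using concentration to raise the confidence level of a lasso bound, with the tuning parameter unchanged, follows Bellec and Tsybakov [8]. Our contribution is to show that these ideas suffice for the whole theorem, and that the exact projection costs only $o(n)$ dimensions.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}$ for Euclidean distance. The $j$th row of a matrix $B$ is $b^j$, and $\|B\|_{\ell_{2,\infty}}=\max_j\|b^j\|$. The matrix $X_S$ consists of the columns of $X$ indexed by $S$, and $X_{-j}$ omits column $j$. Limits are taken as $n\to\infty$, with $p=p_n\ge2$.

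## 2 Inference procedure via two-step projection

### 2.1 Model setting

The observations satisfy
$$Y=XB+E,$$
where $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$, the matrix $B=(b_{j,k})\in\mathbb R^{p\times q}$ is deterministic, and $E$ is independent of $X$. The entries of $E$ are i.i.d. from a fixed law with mean zero and variance $\sigma^2>0$.

A deterministic set $S_A$ of size $s$ indexes the important predictors. Ref. [3] defines it by thresholding population distance correlations, but any deterministic choice is allowed here.

### 2.2 Two-step projection estimator

Let $\hat S$ be a screened set and fix $j$. Put $T=\hat S^c\setminus\{j\}$. Let $V\subset\mathbb R^n$ be the orthogonal complement of the columns of $X_{\hat S\setminus\{j\}}$, and let $Q$ be the orthogonal projector onto $V$. We suppress the dependence of these objects on $j$.

**Step 1:** Form $\psi_k=Qx_k$ and $\Psi=(\psi_k)_{k\in T}$.

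**Step 2:** Form the residual $z_j=\psi_j-\Psi\hat v$, where
$$\hat v\in\arg\min_v\Big\{\frac1{2n}\|\psi_j-\Psi v\|^2+\lambda_j\sum_{k\in T}w_k|v_k|\Big\}.\tag{1}$$

The $j$th row of the estimator $\hat B$ and its noise factor are
$$\hat b^j=\frac{z_j^\top Y}{z_j^\top x_j},\qquad \tau_j=\frac{\|z_j\|}{|z_j^\top x_j|}.$$

Ref. [3] does not display the objective (1). It takes the properties of $z_j$ from Ref. [4], which uses the *scaled weights* $w_k=\|\psi_k\|/\sqrt n$. To cover either reading of the theorem, we also allow the *unit weights* $w_k=1$.

## 3 Theoretical properties

We use the assumptions of Ref. [3].

**Condition 1.** The matrix $X$ has independent $N(0,\Sigma)$ rows. For a constant $L\ge1$, the spectrum of $\Theta=\Sigma^{-1}=(\theta_{j,k})$ lies in $[1/L,L]$.

**Condition 2.** Each row of $\Theta$ has at most $s^*$ nonzero off-diagonal entries, where $s^*=o(n/\log p)$.

**Condition 3.** We have $s=o(\max\{n/\log p,\,n/s^*\})$ and $\sum_{k\notin S_A}\|b^k\|=o(1/\sqrt{\log p})$.

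Since Condition 3 divides by $s^*$, we take $s^*\ge1$. By the Cauchy–Schwarz inequality, $\sum_k|\theta_{j,k}|\le L\sqrt{s^*+1}$. The conditions therefore imply
$$s=o(n),\qquad \log p=o(n),\qquad M:=\max_j\sum_k|\theta_{j,k}|=o\big(\sqrt{n/\log p}\big).\tag{2}$$

**Definition 1 (suitable set).** The set $\hat S$ is suitable if it is independent of $(X,Y)$ and
$$\mathbb P\{S_A\subset\hat S,\ |\hat S|\le C_0s\}\ge1-\epsilon_{n,p}$$
for a constant $C_0$ and a sequence $\epsilon_{n,p}\to0$.

The following deterministic statement is all that we need about the lasso.

**Proposition 1.** Let
$$K=\{u\in V:\ |\psi_k^\top u|\le n\lambda_jw_k\ \text{ for all }k\in T\}.$$
Then $z_j$ is the Euclidean projection of $\psi_j$ onto $K$. Moreover, if $\psi_j=\Psi\gamma+\xi$ and $R=n\lambda_j\sum_{k\in T}w_k|\gamma_k|$, then
$$\|z_j-\xi\|^2\le\operatorname{dist}(\xi,K)^2+4R,\qquad |z_j^\top x_j-z_j^\top\xi|\le R.\tag{3}$$

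We can now state the main result.

**Theorem 1.** Let $\hat S$ be suitable, and use either scaled or unit weights.

**Part a:** Whenever $\hat B$ is defined, $\sqrt n(\hat B-B)=\Lambda+\Delta$, with rows
$$\Lambda^j=\sqrt n\,\frac{z_j^\top E}{z_j^\top x_j},\qquad \Delta^j=\sqrt n\sum_{k\in\hat S^c\setminus\{j\}}\frac{z_j^\top x_k}{z_j^\top x_j}\,b^k.$$
For Gaussian errors, conditionally on $(X,\hat S)$,
$$\Lambda^j\sim N(0,\sigma^2\hat\theta_{j,j}I_q),\qquad\hat\theta_{j,j}=n\tau_j^2.$$

**Part b:** Suppose that Conditions 1–3 hold. Fix $\epsilon>0$ and $\delta\ge1$, and take
$$\lambda_j=(1+\epsilon)\sqrt{2\delta\log p/(n\theta_{j,j})}.$$
There are a constant $C$ and a deterministic sequence $r_n\to0$ such that, for large $n$,
$$\|\Delta\|_{\ell_{2,\infty}}\le r_n\qquad\text{and}\qquad\max_{1\le j\le p}\big|\sqrt n\,\tau_j-\theta_{j,j}^{1/2}\big|\le r_n$$
with probability at least
$$1-\epsilon_{n,p}-Cp^2e^{-\sqrt{n\log p}/2}=1-\epsilon_{n,p}-o(p^{1-\delta}).$$

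The statement makes two necessary corrections to Theorem 1 of Ref. [3]. First, the limit of $\sqrt n\,\tau_j$ is printed there as $\theta_{j,j}^{-1/2}$, but it must be $\theta_{j,j}^{1/2}$. For example, take $\Sigma=4I$, scaled weights and $p\to\infty$. Then $z_j=\psi_j$ with probability tending to one, so $\sqrt n\,\tau_j\to1/2$ in probability, while $\theta_{j,j}=1/4$. Second, the normality in Part a is conditional and uses Gaussian errors, as does the proof in Ref. [3]. For errors equal to $\pm1$, the conditional law is discrete.

In other respects the result is stronger than the original. The variance limit is uniform in $j$, and the probability bound includes the union over all $p$ rows. Also, Condition 2 and the first half of Condition 3 enter only through (2), so they may be replaced by it.

Coverage of the confidence intervals follows even without Gaussian errors.

**Corollary 1.** Under the assumptions of Part b, for every $j$, $k$ and $\alpha\in(0,1)$,
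$$\mathbb P\big\{|\hat b_{j,k}-b_{j,k}|\le\Phi^{-1}(1-\alpha/2)\,\sigma\tau_j\big\}\to1-\alpha,$$
where $\Phi$ is the standard normal distribution function.

## 4 Conclusions

The bias and variance of the two-step projection estimator are controlled by the distance from one Gaussian vector to one polyhedron. Sections A.1 and A.2 give the complete proof for the procedure analyzed in Ref. [4], and also for unit weights with standardized covariates. Their only external tool is Gaussian concentration.

Section A.3 is needed only for unit weights with arbitrary variances, where the prescribed $\lambda_j$ can fall below the noise level of the regression (1). It uses two further classical Gaussian inequalities. All our probabilistic arguments rely on the Gaussian design in Condition 1.

## Appendix

### A.1 Proof of Proposition 1

Write $z=z_j$. The optimality conditions for (1) give $|\psi_k^\top z|\le n\lambda_jw_k$ and $\hat v_k\psi_k^\top z=n\lambda_jw_k|\hat v_k|$. Thus $z\in K$, and every $u\in K$ satisfies
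$$(\psi_j-z)^\top(u-z)=\sum_{k\in T}\hat v_k(\psi_k^\top u-\psi_k^\top z)\le0.$$
This characterizes $z$ as the projection of $\psi_j$ onto $K$.

Since $|(\Psi\gamma)^\top u|\le R$ throughout $K$, substituting $\psi_j=\Psi\gamma+\xi$ gives $(\xi-z)^\top(u-z)\le2R$. Hence
$$\|\xi-u\|^2\ge\|\xi-z\|^2-2(\xi-z)^\top(u-z)\ge\|\xi-z\|^2-4R.$$
Minimizing over $u\in K$ proves the first inequality in (3). The second follows from $z^\top x_j=z^\top\psi_j=z^\top\xi+z^\top\Psi\gamma$. ∎

### A.2 Proof of Theorem 1

**Part a.** Substitute $Y=\sum_kx_kb^k+E$ into $\hat b^j$. The terms with $k\in\hat S\setminus\{j\}$ vanish because $z_j\in V$, which gives the decomposition. The matrix $E$ is independent of $(X,\hat S)$. For Gaussian errors, the conditional law of $E^\top z_j$ is therefore $N(0,\sigma^2\|z_j\|^2I_q)$, as required.

**Part b.** Condition on a value of $\hat S$ with $S_A\subset\hat S$ and $|\hat S|\le C_0s$. This does not change the law of $X$. Fix $j$, and put
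$$z=z_j,\qquad\rho=\theta_{j,j}^{-1/2}\in[L^{-1/2},L^{1/2}],\qquad h=(n\log p)^{1/4}=o(\sqrt n).$$
We say that a statement holds *typically* if it fails with probability $O(pe^{-h^2/2})$. All $O(\cdot)$ and $o(\cdot)$ bounds below are deterministic and uniform in $j$ and in the value of $\hat S$.

We use Gaussian concentration in the following form [9, Theorems 3.20 and 5.6]. If $g\sim N(0,I_d)$ and $F$ is 1-Lipschitz, then
$$\operatorname{Var}F(g)\le1,\qquad\mathbb P\{\pm(F(g)-\mathbb EF(g))\ge x\}\le e^{-x^2/2}\quad(x\ge0).\tag{A1}$$
Consequently, each of the following holds typically:
$$\big|\|g\|-\sqrt d\big|\le1+h,\tag{A2}$$
$$\operatorname{dist}(g,D)\le\sqrt{2r}+h\quad\text{for a given closed set $D$ with }\mathbb P\{g\in D\}\ge e^{-r}.\tag{A3}$$
For (A2), note that $d-1\le(\mathbb E\|g\|)^2\le d$. For (A3), take $F=\operatorname{dist}(\cdot,D)$. The lower tail in (A1) gives $e^{-r}\le\mathbb P\{F(g)=0\}\le e^{-(\mathbb EF(g))^2/2}$, so $\mathbb EF(g)\le\sqrt{2r}$.

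*Step 1: the population residual.* The vector $\eta=\sum_k(\theta_{j,k}/\theta_{j,j})x_k$ has law $N(0,\rho^2I_n)$ and is independent of $X_{-j}$, because $\Sigma\Theta=I$. Applying $Q$ gives
$$\psi_j=\Psi\gamma+\xi,\qquad\gamma_k=-\theta_{j,k}/\theta_{j,j},\qquad\xi=Q\eta.$$
Given $X_{-j}$, the sets $V$ and $K$ are fixed, and $\xi/\rho$ is standard Gaussian on $V$. Almost surely, $V$ has dimension $m=n-|\hat S\setminus\{j\}|=n-o(n)$. By (A2) and a union bound, typically
$$\|\xi\|=(1+o(1))\rho\sqrt n,\qquad\|\psi_k\|\le\|x_k\|\le(1+o(1))\sqrt{n\Sigma_{k,k}}\quad(k\in T).\tag{A4}$$
For either choice of weights, we then have $w_k\le2\sqrt L$. By (2), it follows that $R=O(M\sqrt{n\log p})=o(n)$.

*Step 2: $\xi$ is close to $K$.* Suppose that
$$\|\psi_k\|\le(1+\epsilon)\sqrt n\,w_k\qquad(k\in T).\tag{A5}$$
This event depends only on $X_{-j}$. It always holds for scaled weights. By (A4), it holds typically for unit weights when $\max_k\Sigma_{k,k}\le1$.

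Given $X_{-j}$, the variable $\psi_k^\top\xi$ is centered normal with standard deviation $\rho\|\psi_k\|$. Under (A5), the threshold $n\lambda_jw_k$ is at least $\sqrt{2\log p}$ standard deviations. Since $\mathbb P\{|N(0,1)|>x\}\le e^{-x^2/2}$, each of the at most $p-1$ constraints defining $K$ fails with probability at most $1/p$. Thus
$$\mathbb P\{\xi\in K\mid X_{-j}\}\ge1/p.$$
By (A3), typically $\operatorname{dist}(\xi,K)\le\rho(\sqrt{2\log p}+h)=o(\sqrt n)$. Proposition 1 now shows that, typically,
$$\|z-t\xi\|=o(\sqrt n)\tag{A6}$$
with $t=1$. For unit weights with arbitrary variances, Section A.3 proves (A6) with a deterministic $t\in[L^{-1/2},1]$.

*Step 3: conclusion.* By (A4), (A6) and (3), typically
$$\|z\|=(1+o(1))\,t\rho\sqrt n,\qquad z^\top x_j=(1+o(1))\,t\rho^2n.$$
Hence $\hat b^j$ is defined and $\sqrt n\,\tau_j=\rho^{-1}+o(1)=\theta_{j,j}^{1/2}+o(1)$.

Since $z\in K$, we also have $|z^\top x_k|=|z^\top\psi_k|=O(\sqrt{n\log p})$ for $k\in T$. As $T\subset S_A^c$, Condition 3 gives
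$$\|\Delta^j\|\le O(\sqrt{\log p})\sum_{k\notin S_A}\|b^k\|=o(1).$$

Take a union bound over $j$ and average over $\hat S$. The total failure probability is at most $\epsilon_{n,p}+Cp^2e^{-h^2/2}$. The last term is $o(p^{1-\delta})$ because $h^2/\log p\to\infty$. ∎

### A.3 Proof of (A6) for unit weights and arbitrary variances

Here the lasso may shrink $\xi$, and we show that it still preserves its direction. We keep the notation and the conclusions of Step 1 above, and use two classical inequalities.

- **Šidák's inequality** [10]. Every centered Gaussian vector $(y_k)$ satisfies $\mathbb P\{|y_k|\le c_k\text{ for all }k\}\ge\prod_k\mathbb P\{|y_k|\le c_k\}$.
- **Gordon's inequality** [11], in the form of [12, Theorem II.1(i)]. Let $G\in\mathbb R^{m\times d}$, $g_1\in\mathbb R^d$ and $g_2\in\mathbb R^m$ have independent standard normal entries. For compact $D\subset\mathbb R^d$, continuous $\varphi$ and real $c$,
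$$\mathbb P\Big\{\min_{\|u\|=1}\max_{y\in D}\,[u^\top Gy+\varphi(y)]<c\Big\}\le2\,\mathbb P\Big\{\min_{\|u\|=1}\max_{y\in D}\,[g_1^\top y+\|y\|g_2^\top u+\varphi(y)]\le c\Big\}.$$

If $T$ is empty, then $z=\xi$, so assume otherwise. Let $\Gamma$ be the conditional covariance of the covariates in $T$ given those in $\hat S\setminus\{j\}$. Then $0\prec\Gamma\preceq LI$. Conditionally on $X_{\hat S\setminus\{j\}}$ and in an orthonormal basis of $V$, we have $\Psi=G\Gamma^{1/2}$ for a standard Gaussian matrix $G\in\mathbb R^{m\times|T|}$.

Put $\mu=(1+\epsilon)\sqrt{2\delta\log p}$, so that $n\lambda_j=\mu\rho\sqrt n$. With $\zeta\sim N(0,\Gamma)$ and $\ell=(\log n)^{1/4}$, define
$$H(x)=\sum_{k\in T}\mathbb P\{|\zeta_k|>x\},\qquad a=\min\{x\ge\mu:H(x)\le n/\ell\},\qquad t=\mu/a.$$
Since $H(\sqrt L\mu)\le pe^{-\mu^2/2}\le1$, we have $t\in[L^{-1/2},1]$.

*Step 1: a bound on $\|z-\xi\|$.* By (A2), typically $\|\psi_k\|\le(\sqrt n+1+h)\sqrt{\Gamma_{k,k}}$ for all $k\in T$. Condition on such an $X_{-j}$, and let
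$$t'=\frac{t\sqrt n}{\sqrt n+1+h}=t-o(1).$$
The vector $t'\xi$ violates the $k$th constraint of $K$ with probability at most
$$\pi_k:=\mathbb P\{|\zeta_k|>a\}\le e^{-\mu^2/(2L)}\le2^{-1/L}.$$
By Šidák's inequality, for a constant $C_L$ depending only on $L$,
$$\mathbb P\{t'\xi\in K\mid X_{-j}\}\ge\prod_k(1-\pi_k)\ge e^{-C_LH(a)}\ge e^{-C_Ln/\ell}.$$
By (A3), typically $\operatorname{dist}(t'\xi,K)=o(\sqrt n)$. Proposition 1 then gives
$$\|z-\xi\|\le(1-t)\|\xi\|+o(\sqrt n).\tag{A7}$$
This proves (A6) if $t=1$.

*Step 2: a bound on $\|z\|$.* Suppose that $t<1$. By continuity, $H(a)=n/\ell$. Thus $p\ge n/\ell$ and $a\ge\sqrt{2\log(n/\ell)}$, so $\ell=o(a)$. The distance from $y$ to the cube $[-(a-\ell),a-\ell]^T$ is
$$f(y)=\max_{\|v\|\le1}\{v^\top y-(a-\ell)\|v\|_1\}.$$
Each coordinate with $|y_k|>a$ contributes at least $\ell^2$ to $f(y)^2$. Hence $\mathbb Ef(\zeta)^2\ge\ell^2H(a)=n\ell$. Since $f(\zeta)$ is a $\sqrt L$-Lipschitz function of a standard Gaussian vector, (A1) gives $\mathbb Ef(\zeta)\ge\sqrt{n\ell-L}$.

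Apply Gordon's inequality with $D=\{\Gamma^{1/2}v:\|v\|\le1\}$ and $\varphi(y)=-(a-\ell)\|\Gamma^{-1/2}y\|_1$. Since $\|y\|\le\sqrt L$ on $D$,
$$\mathbb P\Big\{\min_{u\in V,\,\|u\|=1}f(\Psi^\top u)<1\Big\}\le2\,\mathbb P\big\{f(\Gamma^{1/2}g_1)-\sqrt L\|g_2\|\le1\big\}.$$
By (A1) and (A2), the difference on the right is typically at least $\sqrt{n\ell-L}-\sqrt L(\sqrt n+1+2h)$, which tends to infinity. Typically, therefore, $\|\Psi^\top u\|_\infty\ge(a-\ell)\|u\|$ for all $u\in V$. Taking $u=z\in K$ yields
$$\|z\|\le\frac{\mu\rho\sqrt n}{a-\ell}=t\|\xi\|+o(\sqrt n).\tag{A8}$$

Finally, insert (A7) and (A8) into the identity
$$\|z-t\xi\|^2=(1-t)\|z\|^2+t\|z-\xi\|^2-t(1-t)\|\xi\|^2.$$
The terms in $\|\xi\|^2$ cancel, leaving $\|z-t\xi\|^2=o(n)$. This is (A6). ∎

### A.4 Proof of Corollary 1

Condition on $\hat S$ as in Section A.2. By Theorem 1,
$$\frac{|\hat b_{j,k}-b_{j,k}|}{\sigma\tau_j}=\frac{|z_j^\top e_k|}{\sigma\|z_j\|}+o_{\mathbb P}(1),$$
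where $e_k$ is the $k$th column of $E$. For Gaussian errors, this proves the claim.

In general, replacing $X$ by $UX$ for an orthogonal matrix $U$ preserves its law and replaces $z_j$ by $Uz_j$. Given $z_j\ne0$, the vector $z_j/\|z_j\|$ is thus uniform on the unit sphere, so its largest absolute coordinate tends to zero in probability. It is also independent of $e_k$. The Lindeberg central limit theorem, applied conditionally on $X$, shows that $z_j^\top e_k/(\sigma\|z_j\|)$ converges in law to $N(0,1)$. ∎
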